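# The Detection Boundary for Multiple Change Points in High Dimensional VAR Models Whose Breaks Share a Column Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for locating a break in the low-rank part of a $p$-dimensional vector autoregression (VAR) require segments of length at least of order $p$. We show that order $\sqrt{p\log p}$ can suffice if the jumps have their columns in a common unknown subspace, even when no jump is ever repeated. We consider a stable Gaussian VAR(1) with a constant, well-conditioned noise covariance $\Sigma$, segments of length at least $\Delta$, and a sample size $T$ between a multiple of $p$ and a power of $p$. The jumps have spectral norm at least $v$, their columns span at most $R$ dimensions, and the transition matrix varies over the record by at least $v$ in each of these dimensions. For $v$ below a constant and $T\ge6\Delta$, the minimax detection boundary is
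$$v^2\asymp\frac{\sqrt{p(R+\log T)}}{\Delta}+\min\Big\{\frac p{\sqrt{T\Delta}},\ \delta+\sqrt{\frac pT}\Big\},$$
where $\delta$ is the distance of $\Sigma$ from the multiples of the identity. A polynomial-time procedure attains it without knowing $\Delta$, $R$, $v$ or $\delta$. For fixed $v$ and $R$, and $T$ a large multiple of $p$, the shortest resolvable segment has order $\sqrt{p\log p}$ if $\Sigma=\sigma^2I$ and order $p$ if $\Sigma$ is unknown. A common row space does not give this gain. We also obtain the minimax localization rate when $T/\Delta$ is a power of $T$. For jumps of constant size and an incoherent column space, a sparse component may change freely at every break.

## 1 Introduction

In a reduced rank VAR model, many series are driven by a few linear combinations of their past (Velu et al., 1986; Basu et al., 2019). Bai, Safikhani and Michailidis (2021), henceforth BSM, studied change points in such models. Their transition matrices are sums of a matrix of rank $r$ and a matrix with $d$ nonzero entries, and both parts may change. For minimum spacing $\Delta$ and jump size $v$, they require
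$$\Delta v^2\gtrsim d\log(p\vee T)+r(p\vee\log T).\tag{1}$$
The term $rp$ is the expensive one. It is absent from the theory of sparse VAR models (Wang et al., 2019; Safikhani and Shojaie, 2022). For an isolated low-rank break, Enikeeva et al. (2023) give a test at the corresponding rate, and a lower bound showing that the factor $p$ is needed when $p\lesssim\sqrt T$. Covariance changes have the same linear dependence on $p$ (Wang et al., 2021). Yet the regimes of interest are often short. In the macroeconomic application of BSM, $p=19$ and one estimated regime lasts 20 months.

This paper asks whether a record with many breaks must pay the price $p$ at each of them. We assume that the jumps have their columns in one unknown subspace of dimension $R$. Equivalently, in some unknown basis only $R$ equations of the system ever break, while the coefficients of those equations change arbitrarily. This happens when a feedback rule for $R$ policy instruments is repeatedly revised, or when factor loadings persist and the factors are redefined. It is a form of co-breaking (Hendry and Massmann, 2007), and it holds for the low-rank components in the simulations of BSM.

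Our findings, under the assumptions of Section 2, are as follows.

(i) The factor $p$ in (1) splits into a local cost $\sqrt{p(R+\log T)}$, paid at each break, and a global cost for learning the subspace, paid once. We determine both up to constants for records in which the variation is spread over time (Theorems 1 and 3). Breaks can then be located between segments far too short for their transition matrices to be estimated.

(ii) BSM assume $\Sigma=\sigma^2I$ and leave general covariances for future work. This assumption changes the minimax rate. An unknown, constant, rank-one perturbation of $\Sigma$ can raise the necessary spacing from $\sqrt{p\log p}$ to $p$ (Corollary 1).

(iii) Transposing the transition matrices preserves every quantity in (1), but it too can raise the necessary spacing to order $p$ (Proposition 1).

(iv) For jumps of constant size and an incoherent column space, the gain survives arbitrary changes in a sparse component (Theorem 2).

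Several ingredients have precedents. The $\sqrt p$ cost of testing a dense regression vector is due to Ingster et al. (2010) and Arias-Castro et al. (2011). A localization rate of the form obtained here occurs for dense mean changes in Wang and Shao (2023). It is classical that varying coefficients inflate the residual variance (Nicholls and Quinn, 1982). Products of independent moment estimates are used to learn subspaces by Kong et al. (2020), by Duchi et al. (2022) for non-isotropic noise, and by Chen and Poor (2022) for finite mixtures of linear systems. In those works the division of the data into homogeneous pieces is given. Square-root gains from pooling also arise in multilayer networks (Lei et al., 2023). Zhang et al. (2026) pool segments to estimate loading spaces after the breaks have been found, whereas here the subspace must be learned before any break can be seen. Our last step uses independent projections as in Wang et al. (2021), and aggregates local tests in the spirit of Pilliat et al. (2023).

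Section 2 presents the model, the procedure and its guarantees. Section 3 adds a changing sparse component, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendices.

**Notation.** We write $A'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}A=(A+A')/2$. Eigenvalues $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ are in decreasing order, and $P_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$. A $2p\times2p$ matrix $Z$ has $p\times p$ blocks $Z_{11},Z_{12},Z_{21},Z_{22}$. We put $\ell=\log T$. Positive constants $c,C$ depend only on $\kappa$ and $\rho$ below, and $p$ is assumed to exceed such a constant.

## 2 Model Formulation and Detection Procedure

We observe $X_0,\dots,X_T\in\mathbb R^p$ with
$$X_t=A_jX_{t-1}+\epsilon_t,\qquad \tau_{j-1}<t\le\tau_j,\quad j=1,\dots,m+1,\tag{2}$$
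where $0=\tau_0<\dots<\tau_{m+1}=T$. The $\epsilon_t$ are i.i.d. $N(0,\Sigma)$ and independent of $X_0$. Every segment has length at least $\Delta$. The jump sizes are $v_j=\|A_{j+1}-A_j\|>0$. BSM measure the jumps of the two components separately, which is equivalent when these do not cancel.

Let $A(t)$ be the transition matrix at time $t$, and let $A^\circ$ be its time average. Define the *variation matrix*
$$V=\frac1T\sum_{t=1}^T(A(t)-A^\circ)(A(t)-A^\circ)'.$$
Its range $\mathcal U$ is the span of the columns of all the jumps. Let $R$ bound its rank, and let $\lambda$ be its smallest nonzero eigenvalue. Since $(E-F)(E-F)'\preceq2EE'+2FF'$,
$$V\succeq\frac\Delta{4T}\sum_{j=1}^m(A_{j+1}-A_j)(A_{j+1}-A_j)'.\tag{3}$$
Thus $\lambda\gtrsim\min_jv_j^2$ when $R=1$ and the segments have comparable lengths. The matrices $A_j$ themselves may be dense and of full rank. Finally, put
$$\delta=\min_{\sigma>0}\|\Sigma-\sigma^2I\|,\qquad \psi=\min\Big\{\frac p{\sqrt{T\Delta}},\ \delta+\sqrt{\frac pT}\Big\}.$$

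Fix $\kappa\ge2$ and $\rho\in(0,1)$. We use two assumptions.

**(H1)** $\|A_j^s\|\le\kappa\rho^s$ for all $j$ and $s\ge0$, $\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and $\mathbb E\|X_0\|^2\le\kappa p$.

**(H2)** $C_0p\le T\le p^\kappa$ and $\Delta\ge C_0\ell$, for a sufficiently large constant $C_0$.

### 2.1 Detection Procedure

The procedure involves two large constants $C_g$ and $C_s$, which depend only on $\kappa$ and $\rho$.

Let $g=\lceil C_g\ell\rceil$. Cut the time axis into *cycles* of length $14g$, discarding any remainder, and cut each cycle into seven *cells* of length $2g$. The $f$-th cells form *fold* $f$. The last $g$ times of a cell are *retained*. With $Y_t=(X_t',X_{t-1}')'$, let $Z_i^{(f)}$ be the average of $Y_tY_t'$ over the retained times in cell $f$ of cycle $i$.

For $h$ a power of two, group the cycles into $b_h=\lfloor T/(14hg)\rfloor$ consecutive *blocks* of $h$ cycles. We use those $h$ with $b_h\ge3$. Let $Z^{(f)}_{h,b}$ be the average of $Z_i^{(f)}$ over block $b$.

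**Step 1 (pooled fit).** Fit a single VAR to fold 1, ignoring the breaks. With $\bar Z$ the average of all $Z_i^{(1)}$, put
$$\widehat A=\bar Z_{12}\bar Z_{22}^{-1},\qquad \widehat F=[\,I,\,-\widehat A\,],\qquad \widehat H_0=\widehat F\bar Z\widehat F'.$$

**Step 2 (candidate column spaces).** For each $h$, put
$$Q_{h,b}^{(f)}=\widehat FZ_{h,b}^{(f)}\begin{bmatrix}0\\ I\end{bmatrix},\qquad \widehat H_h=\frac1{b_h}\sum_{b}\operatorname{sym}\big(Q^{(2)}_{h,b}Q^{(3)\prime}_{h,b}\big).$$
Let $\mathcal L$ be the list of projectors onto the top $q$ eigenvectors of $\widehat H_0$ and of each $\widehat H_h$, for $q=1,\dots,p$.

**Step 3 (local directions).** For $1<b<b_h$, put $K^{(f)}_{h,b}=\widehat F(Z^{(f)}_{h,b+1}-Z^{(f)}_{h,b-1})$. Let $\mathcal D_0$ contain the coordinate vectors and, for every $P\in\mathcal L$ and every $(h,b)$, a leading unit eigenvector of
$$\operatorname{sym}\big(PK^{(4)}_{h,b}K^{(5)\prime}_{h,b}P\big).$$
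Let $\mathcal D$ consist of all pairs $(u,w)$ with $u\in\mathcal D_0$ and $w=K^{(6)\prime}_{h,b}u/\|K^{(6)\prime}_{h,b}u\|$ for some $(h,b)$.

**Step 4 (scan and screening).** For integers $i,k\ge1$, flag the time interval formed by cycles $i-k,\dots,i+k$ if
$$\max_{(u,w)\in\mathcal D}\Big|\frac1k\sum_{s=1}^ku'\widehat F\big(Z^{(7)}_{i+s}-Z^{(7)}_{i-s}\big)w\Big|>C_s\sqrt{\frac\ell{kg}}.$$
Output a shortest flagged interval, discard all flagged intervals that meet it, and repeat.

We have $|\mathcal L|\le T^2$ and $|\mathcal D|\le2T^4$, so the running time is polynomial.

### 2.2 Theoretical Properties

We say that $\tau_j$ is *located to within* $x$ if it lies in an output interval of length at most $\min(x,\Delta/3)$. Such an interval contains no other change point.

**Theorem 1.** *Suppose H1 and H2 hold. There are constants $C_1,C_2$ such that, with*
$$\eta_j=C_2\frac{\log T}{v_j^2}\Big(1+\frac p{\Delta v_j^2}\Big),$$
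*the following statements hold simultaneously with probability at least $1-2/T$.*

*(a) The output intervals are disjoint, and each contains a change point.*

*(b) If $\lambda\ge C_1\psi$, every $\tau_j$ with $\Delta v_j^2\ge C_1\sqrt{p(R+\log T)}$ is located to within $\eta_j$.*

*(c) Whatever the value of $\lambda$, if $\Delta v^2\ge C_1\sqrt{p(R+\log T)}$, then all but at most $C_2R\psi T/(\Delta v^2)$ of the $\tau_j$ with $v_j\ge v$ are located to within $\eta_j$.*

*(d) Whatever the values of $\lambda$ and $R$, every $\tau_j$ with $\Delta v_j^2\ge C_1p$ is located to within $\eta_j$.*

If every change point is covered by (b) or (d), the number of output intervals equals $m$. Part (d) is the familiar regime in which a break is visible from its own neighborhood. The main content is in (b) and (c).

**Remark 1.** The two terms of $\psi$ correspond to the two kinds of matrices in Step 2. Jumps may cancel in $\widehat A$, but they cannot cancel in the residual covariance $\widehat H_0$. The latter estimates $\Sigma$ plus a positive semidefinite matrix with range $\mathcal U$. If $\Sigma$ is nearly isotropic, this reveals $\mathcal U$ at a rate that does not involve $\Delta$. The matrices $\widehat H_h$ need no information about $\Sigma$, but they become noisier as the segments shorten.

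## 3 The Case of a Changing Sparse Component

If sparse components with different supports occur in different segments, the rank of $V$ may be as large as $p$. The same procedure nevertheless applies. We treat signals of constant size.

**(H3)** $A_j=B+L_j+S_j$ with $\|L_j\|,\|S_j\|\le\kappa$, where:

1. the columns of all $L_j$ lie in a subspace $\mathcal U_L$ of dimension $R$, and the variation matrix of the $L_j$ satisfies $V_L\succeq\kappa^{-1}P_{\mathcal U_L}$;
2. each $S_j$ has at most $d$ nonzero rows, where $d\ge1$;
3. $\mu=\max_i\|P_{\mathcal U_L}e_i\|^2$ satisfies $d\mu\le c_0$ for a sufficiently small constant $c_0$.

Part 2 holds if $S_j$ has at most $d$ nonzero entries. Part 3 is the rank-sparsity incoherence that Assumption H2′ of BSM imposes on each segment, here required of the common column space.

**Theorem 2.** *Suppose H1–H3 hold, $\psi\le c$, and $\Delta\ge C\sqrt{p(R+d^2\log T)}$. With probability at least $1-2/T$, Theorem 1(a) holds and every $\tau_j$ with $v_j\ge1/\kappa$ is located to within $C'(d+d^2p/\Delta)\log T$, for a constant $C'$.*

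For isotropic noise and bounded $R$ and $d$, it therefore suffices that $T\gtrsim p$ and $\Delta\gtrsim\sqrt{p\log p}$, with both components changing at every break. Condition (1) requires $\Delta\gtrsim p$.

## 4 Minimax Lower Bounds

Fix $p,T,\Delta$, a rank bound $1\le R\le p$ and a level $\delta\ge0$. Let $\mathcal P(v)$ be the class of models (2) that satisfy H1, have segments of length at least $\Delta$, have $\min_\sigma\|\Sigma-\sigma^2I\|\le\delta$, and either have no change point or satisfy
$$\operatorname{rank}V\le R,\qquad \min_jv_j\ge v,\qquad \lambda\ge v^2.\tag{4}$$
Let $d_H$ be the Hausdorff distance between the estimated and true sets of change points, with $0$ and $T$ added to both. Put
$$v_*^2=\frac{\sqrt{p(R+\log T)}}\Delta+\psi.$$
Under H2 and $v^2\ge C_1v_*^2$, Theorem 1 shows that the midpoints of the output intervals have the right number and satisfy $d_H\le\Delta/3$, with probability at least $1-2/T$ uniformly over $\mathcal P(v)$. The next result is the converse.

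**Theorem 3.** *Suppose $6\Delta\le T\le p^\kappa$ and $v^2\le c$. For every estimator:*

*(a) if $v^2\le cv_*^2$, then $\ \sup_{\mathcal P(v)}\mathbb P(d_H\ge\Delta/2)\ge1/5$;*

*(b) in all cases,*
$$\sup_{\mathcal P(v)}\mathbb P\Big(d_H\ge c\min\Big\{\Delta,\ \frac{\log(T/\Delta)}{v^2}\Big(1+\frac p{\Delta v^2}\Big)\Big\}\Big)\ge\frac15.$$

Thus $v_*$ is the detection boundary up to constants. The localization rate in Theorem 1 is optimal up to constants when $T/\Delta$ is at least a fixed power of $T$, and up to a logarithm otherwise.

**Remark 2.** Take $T$ to be a bounded multiple of $\Delta$ in part (a). Then $\Delta v^2\gtrsim p$ is necessary. A window containing boundedly many segments therefore does not carry enough information to remove the factor $p$ from (1).

Solving $v\asymp v_*$ for $\Delta$ gives the following consequence.

**Corollary 1.** *Fix $R$ and a sufficiently small $v>0$, and let $C(v)p\le T\le p^\kappa$. The smallest spacing at which the change points can be recovered over $\mathcal P(v)$ has order*
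$$\sqrt{p\log p}\quad\text{if }\delta=0,\qquad\qquad \sqrt{p\log p}+\frac{p^2}T\quad\text{if }\delta=\tfrac12,$$
*with constants depending also on $v$ and $R$.*

The gain from isotropy is specific to columns. Let $\mathcal P^{\top}(v)$ be the class of models that satisfy H1, have $\Sigma=I$ and spacing at least $\Delta$, and whose transposed matrices $A_j'$ satisfy (4) with $R=1$.

**Proposition 1.** *Suppose $6\Delta\le T\le p^\kappa$ and $v^2\le c\min\{1,p/\sqrt{T\Delta}\}$. Then every estimator satisfies $\sup_{\mathcal P^\top(v)}\mathbb P(d_H\ge\Delta/2)\ge1/5$.*

## 5 Concluding Remarks

When the breaks of a VAR model share a column space, a cost linear in the dimension need not be paid in every segment. How much is saved depends on the noise covariance. With isotropic noise the residuals of a single fit reveal the subspace, while an unknown covariance can conceal it.

The lower bounds match the upper bounds on the class (4). We do not claim that the condition on $\lambda$ is sharp when breaks are large but rare, so that $\lambda\ll\min_jv_j^2$. Nor do we claim that the dependence on $d$ in Theorem 2 is sharp. Segment-specific covariances are not covered. The seven folds serve to simplify the proofs, and we have not assessed the procedure numerically.

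## Appendix A: Auxiliary Lemmas

Lemmas 1–5 assume H1 and H2. A complete segment of length $n\ge\Delta$ has $\kappa\rho^n\le\rho^{n/2}$. Hence
$$\|A(t)A(t-1)\cdots A(s+1)\|\le\kappa^2\rho^{(t-s)/2},\qquad \mathbb E\|X_t\|^2\le Cp.\tag{5}$$

**Lemma 1.** *Let $\mathbb P^*$ be the law under which the cells are generated independently, each by running (2) from the zero state. The laws of $(Y_t:t\text{ retained})$ under $\mathbb P$ and $\mathbb P^*$ are within total variation distance $1/T$.*

*Proof.* The retained data of a cell $(s,s+2g]$ are $X_{s+g},\dots,X_{s+2g}$. Given $X_0$ and the earlier retained data, which include $X_s$, the vector $X_{s+g}$ has law $N(\Pi X_s,\Omega)$. Here $\|\Pi\|\le\kappa^2\rho^{g/2}$ and $\Omega\succeq\kappa^{-1}I$. Under $\mathbb P^*$ its law is $N(0,\Omega)$, and the later transitions within the cell are the same. By the chain rule and (5), the Kullback–Leibler divergence is at most $CTp\rho^g\le T^{-2}$. Pinsker's inequality completes the proof. ∎

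In the proofs of the upper bounds we work under $\mathbb P^*$, so that the folds are independent. Each step is analyzed conditionally on the folds used before it. "With high probability" (w.h.p.) means with probability at least $1-CT^{-9}$. We use at most $CT^6$ such events, so the total failure probability under $\mathbb P$ is at most $2/T$.

**Lemma 2.** *Let $Z_1,Z_2,\dots$ be averages over disjoint sets of $h$ cells each. Put $n=hg$ and $E_b=Z_b-\mathbb EZ_b$. For fixed vectors $x_b,y_b$ and $a_b=\|x_b\|\|y_b\|$, with probability at least $1-2e^{-t}$,*
$$\Big|\sum_bx_b'E_by_b\Big|\le C\Big(\frac tn\sum_ba_b^2\Big)^{1/2}+\frac{Ct}n\max_ba_b.\tag{6}$$
*Moreover, w.h.p.,*
$$\max_b\|E_b\|\le C\big(\sqrt{p/n}+p/n\big).\tag{7}$$
*If $G_1,G_2$ are fixed matrices of rank at most $q$ and $n\ge q+\ell$, then w.h.p.*
$$\|G_1E_bG_2\|\le C\|G_1\|\|G_2\|\sqrt{(q+\ell)/n},\qquad \|G_1E_b\|\le C\|G_1\|\sqrt{p/n}.\tag{8}$$

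*Proof.* By (5), the stacked vector of retained $Y_t$ is the image of a standard Gaussian vector under a map of norm at most $C$. The sum in (6) is a centered quadratic form in the stacked vector. Its matrix is block diagonal, with $n$ copies of $x_by_b'/n$ for each $b$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds a centered standard Gaussian quadratic form with matrix $G$ by $C(\sqrt t\|G\|_F+t\|G\|)$, with probability at least $1-2e^{-t}$. This gives (6).

A union bound over $1/4$-nets gives (7), with $t=Cp$, and the first part of (8), with $t=C(q+\ell)$. For $n\ge p$, the second part of (8) follows from (7). For $n<p$, use $\|G_1Z_b\|^2\le\|G_1Z_bG_1'\|\|Z_b\|\le C\|G_1\|^2p/n$ and $\|\mathbb EZ_b\|\le C$. ∎

For retained $t$, let $\Gamma(t)=\operatorname{Cov}(X_{t-1})$, so that $\kappa^{-1}I\preceq\Gamma(t)\preceq CI$. Let "avg" denote the average over the retained times of fold 1. Define
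$$\bar M=\mathbb E\bar Z,\qquad \bar\Gamma=\bar M_{22},\qquad \bar A=\big(\operatorname{avg}A(t)\Gamma(t)\big)\bar\Gamma^{-1},\qquad \bar F=[\,I,-\bar A\,].$$
Put $N(t)=A(t)-\bar A$, $N_j=A_j-\bar A$ and $W=T^{-1}\sum_{t=1}^TN(t)N(t)'$. Then $V\preceq W\preceq CI$. Each $N_j=\operatorname{avg}\{(A_j-A(t))\Gamma(t)\}\bar\Gamma^{-1}$ has its columns in $\mathcal U$.

Since $\bar FY_t=N(t)X_{t-1}+\epsilon_t$,
$$\bar\Sigma:=\bar M_{11}-\bar A\bar\Gamma\bar A'=\bar F\bar M\bar F'=\Sigma+\operatorname{avg}N(t)\Gamma(t)N(t)'.\tag{9}$$
By (7) and $T\ge C_0p$, w.h.p.,
$$\|\widehat A-\bar A\|+\|\widehat H_0-\bar\Sigma\|\le C\sqrt{p/T}.\tag{10}$$
We work on this event, on which $\|\widehat F\|\le C$.

All cells inside segment $j$ have the same mean matrix, which we call $M_j$. Put $D_j=M_{j+1}-M_j$, $K_j=\bar FD_j$ and $\widehat K_j=\widehat FD_j$. The next lemma shows that filtering by the pooled fit cannot hide a break, although $\bar A$ may be far from both adjacent transition matrices.

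**Lemma 3.** *We have $cv_j\le\|K_j\|\le Cv_j$ and $\|\widehat K_j-K_j\|\le Cv_j\sqrt{p/T}$. Moreover,*
$$K_j=N_{j+1}\Xi_{j+1}-N_j\Xi_j\tag{11}$$
*for matrices $\Xi_j$ of norm at most $C$.*

*Proof.* Let $G_{j,s}=\sum_{i<s}A_j^i\Sigma(A_j^i)'$ and $\Gamma_j=g^{-1}\sum_{s=g}^{2g-1}G_{j,s}$. Then
$$M_j=\begin{bmatrix}A_j\Gamma_jA_j'+\Sigma&A_j\Gamma_j\\ \Gamma_jA_j'&\Gamma_j\end{bmatrix},\qquad (M_j)_{11}-(M_j)_{22}=\frac{G_{j,2g}-G_{j,g}}g.$$
This gives (11) with $\Xi_j=[\Gamma_jA_j',\Gamma_j]$.

Write $D=D_j$. Telescoping gives $\|A_{j+1}^i-A_j^i\|\le i\kappa^2\rho^{i-1}v_j$, so $\|G_{j+1,s}-G_{j,s}\|\le Cv_j$ for all $s$. Therefore $\|D\|\le Cv_j$ and $\|D_{11}-D_{22}\|\le Cv_j/g$. Together with (10), this proves the two upper bounds.

For the lower bound, we first show that $\bar A$ is stable. Telescoping within each cell gives $\|\bar M_{11}-\bar\Gamma\|\le C/g$. By (9), and since $g$ is large,
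$$\bar A\bar\Gamma\bar A'\preceq\bar\Gamma-\frac1{2\kappa}I\preceq(1-c)\bar\Gamma.$$
Hence $\sum_{s\ge0}\|\bar A^s\|^2\le C$.

Now write $K_j=[J_1,J_2]$, with $J_1=D_{11}-\bar AD_{21}$ and $J_2=D_{12}-\bar AD_{22}$. Then
$$D_{22}-\bar AD_{22}\bar A'=J_1+\bar AJ_2'+(D_{22}-D_{11}).$$
Iterating this identity gives $\|D_{22}\|\le C(\|K_j\|+v_j/g)$. The same bound follows for $D_{12}=J_2+\bar AD_{22}$. Finally, $(A_{j+1}-A_j)\Gamma_{j+1}=D_{12}-A_jD_{22}$. Thus $v_j\le C(\|K_j\|+v_j/g)$, and the last term can be absorbed. ∎

Fix a power of two $h$ such that $n=hg$ satisfies
$$c_1\Delta/2\le14n\le c_1\Delta,\tag{12}$$
where $c_1\le1/4$ is a small constant chosen in the next proof. Such an $h$ exists when $C_0$ is large.

**Lemma 4.** *W.h.p., for every $q<p$, the list $\mathcal L$ contains a projector $P$ of rank $q$ with*
$$\|(I-P)W(I-P)\|\le C\big(\lambda_{q+1}(W)+\psi\big).$$

*Proof.* Suppose that a symmetric matrix $H$ and scalars $s,e$ satisfy
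$$cW-CeI\preceq H-sI\preceq CW+CeI.\tag{13}$$
For a unit vector $z$ orthogonal to the top $q$ eigenvectors of $H$, we then have
$$cz'Wz-Ce\le\lambda_{q+1}(H)-s\le C\lambda_{q+1}(W)+Ce.$$
So it suffices to establish (13) with $e$ equal to each of the two terms of $\psi$. We may assume $e\le1$, since $\|W\|\le C$.

*The matrix $\widehat H_0$.* In every segment, the proportion of times retained in fold 1 is between $1/28$ and $1/7$. By (9), $cW\preceq\bar\Sigma-\Sigma\preceq CW$. With (10), this gives (13) for $H=\widehat H_0$, $s=\sigma^2$ and $e=\delta+\sqrt{p/T}$.

*The matrix $\widehat H_h$.* Take $h$ as in (12), and let $e=p/\sqrt{T\Delta}\asymp p/(n\sqrt{b_h})$. Note that $p/T\le e$. Define $\widehat W$ as $W$, with $\widehat A$ in place of $\bar A$. By (10),
$$W/2-CeI\preceq\widehat W\preceq2W+CeI.\tag{14}$$
Given fold 1, write $Q^{(f)}_{h,b}=\bar Q_b^{(f)}+\widetilde Q_b^{(f)}$ as mean plus noise. The mean is the average of $(A(t)-\widehat A)\Gamma(t)$ over the retained times of fold $f$ in block $b$. We expand $\widehat H_h$ into three parts.

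*The mean.* Fix a unit vector $z$, and let $\nu_j=\|(A_j-\widehat A)'z\|^2$. A block inside segment $j$ has $z'\bar Q_b^{(2)}\bar Q_b^{(3)\prime}z\in[c\nu_j,C\nu_j]$. A block meeting segments $j$ and $j+1$ has $\|\bar Q_b^{(f)\prime}z\|^2\le C(\nu_j+\nu_{j+1})$. Each segment meets at most two blocks of the second kind. It contains at least $(\tau_j-\tau_{j-1})/(14n)-2\ge1/c_1-2$ blocks of the first kind. For $c_1$ small, the first kind dominates, and
$$c\widehat W\preceq\mathbb E\widehat H_h\preceq C\widehat W,\qquad \frac1{b_h}\sum_b\bar Q_b^{(f)}\bar Q_b^{(f)\prime}\preceq C\widehat W.\tag{15}$$

*The linear terms.* Let $\Lambda=b_h^{-1}\sum_b\bar Q_b^{(2)}\widetilde Q_b^{(3)\prime}$ and $G=(\widehat W+eI)^{-1/2}$. For unit vectors $x,y$, apply (6) to $b_h\,x'G\Lambda y$. By (15), $\sum_ba_b^2\le Cb_h$. A net argument with $t=Cp$ gives
$$\|G\Lambda\|\le C\big(\sqrt{p/T}+e\big)\le C\sqrt e.$$
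Thus $|z'\Lambda z|\le C\sqrt e\,(z'\widehat Wz+e)^{1/2}$. This is at most any prescribed small multiple of $z'\widehat Wz$, plus $Ce$. The other linear term is handled in the same way.

*The quadratic term.* Let $Z_b=Z^{(3)}_{h,b}$ and $E_b=Z_b-\mathbb EZ_b$. W.h.p., $\|\sum_bE_b^2\|\le Cb_hp/n$. For $n\ge p$ this follows from (7). For $n<p$, use
$$\sum_bE_b^2\preceq2\Big(\max_b\|Z_b\|\Big)\sum_bZ_b+Cb_hI,$$
and apply (7) both to each $Z_b$ and to their average, which involves $nb_h\asymp T$ times.

Now condition on fold 3 and apply (6) to fold 2, again with nets and $t=Cp$. This gives
$$\Big\|\frac1{b_h}\sum_b\widetilde Q_b^{(2)}\widetilde Q_b^{(3)\prime}\Big\|\le\frac{Cp}{n\sqrt{b_h}}\Big(1+\frac{\sqrt{p/n}+p/n}{\sqrt{b_h}}\Big)\le Ce,$$
because $e\le1$ implies $p/n\le C\sqrt{b_h}$.

The three parts and (14) yield (13) for $H=\widehat H_h$ and $s=0$. ∎

**Lemma 5.** *Fix $c_*>0$. On an intersection of at most $CT^6$ events of high probability, Theorem 1(a) holds, and so do the following statements for every $j$.*

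*(i) If some $u\in\mathcal D_0$ has $\|\widehat K_j'u\|\ge\gamma$, where $\Delta\gamma^2\ge C\sqrt{p\ell}$, then $\tau_j$ is located to within $C'\ell\,\{\gamma^{-2}+p/(\Delta\gamma^4)\}$.*

*(ii) If some $P\in\mathcal L$ of rank $q$ has $\|P\widehat K_j\|\ge c_*v_j$, and $\Delta v_j^2\ge C(c_*)\sqrt{p(q+\ell)}$, then the hypothesis of (i) holds with $\gamma=c_*v_j/2$.*

*Proof.* Take $h$ as in (12), let $b$ be the block containing $\tau_j$, and write $K^{(f)}=K^{(f)}_{h,b}$. Blocks $b-1$ and $b+1$ lie in segments $j$ and $j+1$, so $K^{(f)}$ has conditional mean $\widehat K_j$.

*Part (ii).* Since $v_j\le2\kappa$, the hypothesis implies $n\ge q+\ell$. Write
$$PK^{(4)}K^{(5)\prime}P-P\widehat K_j\widehat K_j'P=P(K^{(4)}-\widehat K_j)K^{(5)\prime}P+P\widehat K_j(K^{(5)}-\widehat K_j)'P.$$
By (8), $\|PK^{(5)}\|\le C(v_j+\sqrt{p/n})$. Apply the first bound in (8) to both terms, conditioning on fold 5 for the first term. The difference has norm at most
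$$C\big(v_j+\sqrt{p/n}\big)\sqrt{(q+\ell)/n}\le c_*^2v_j^2/4.$$
The leading eigenvalue in Step 3 is therefore positive. Its eigenvector $u$ lies in the range of $P$, and
$$\|\widehat K_j'u\|^2\ge\|P\widehat K_j\|^2-c_*^2v_j^2/2\ge c_*^2v_j^2/2.$$

*The scan.* By (6), with $C_s$ large, every statistic in Step 4 differs from its conditional mean by at most $C_s\sqrt{\ell/(kg)}$. The mean is zero for an interval inside one segment. This proves Theorem 1(a).

*Part (i).* Let $x=\widehat K_j'u$ and $y=K^{(6)\prime}u$. By (8),
$$x'y\ge\|x\|^2-C\|x\|\sqrt{\ell/n}\ge\|x\|^2/2,\qquad \|y\|\le\|x\|+C\sqrt{p/n}.$$
So $w=y/\|y\|$ satisfies $(x'w)^{-2}\le C\{\gamma^{-2}+p/(\Delta\gamma^4)\}$.

Consider the interval centered at the cycle containing $\tau_j$, with $k=\lceil5C_s^2\ell/(g(x'w)^2)\rceil$. Since $\gamma\le C$, its length is at most $C'\ell\{\gamma^{-2}+p/(\Delta\gamma^4)\}$. By hypothesis, this is at most $\Delta/3$. Its statistic for $(u,w)$ has mean $x'w$, which exceeds twice the threshold, so the interval is flagged.

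Some output interval of no greater length therefore meets it. That output interval contains a change point within $2\Delta/3$ of $\tau_j$, which must be $\tau_j$. ∎

The last lemma is used for the lower bounds.

**Lemma 6.** *Let $\Theta\succ-I$ be a random symmetric matrix. Given $\Theta$, let $\mathbf Y$ have $N$ independent $N(0,I)$ rows under $\mathbb P_0$. Under $\mathbb P_1$, draw $u$ uniformly from $\{\pm N^{-1/2}\}^N$ and let $\mathbf Y$ be centered Gaussian with covariance $I+uu'\otimes\Theta$. If $\mathbb E\|\Theta\|_F^2\le10^{-4}N$ and $\mathbb P(\|\Theta\|>1/2)\le1/100$, then the total variation distance between the conditional laws has expectation at most $1/10$.*

*Proof.* With probability at least $0.98$, we have $\|\Theta\|\le1/2$ and $\|\Theta\|_F^2\le N/100$. Fix such a $\Theta$. The likelihood ratios of $N(0,I+G_1)$ and $N(0,I+G_2)$ with respect to $N(0,I)$ have inner product $\det(I-G_1G_2)^{-1/2}$ when $\|G_1\|,\|G_2\|<1$. This is a direct Gaussian integral, used for instance by Cai et al. (2015). Let $\alpha=u'\tilde u$ for an independent copy $\tilde u$. Then
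$$1+\chi^2=\mathbb E\det(I-\alpha^2\Theta^2)^{-1/2}\le\mathbb Ee^{\alpha^2\|\Theta\|_F^2}\le\big(1-2\|\Theta\|_F^2/N\big)^{-1/2}.$$
The last step holds because the even moments of $\alpha$ are at most those of $N(0,1/N)$. The conditional distance is thus at most $\sqrt{\chi^2}/2<0.06$. ∎

## Appendix B: Proofs of Main Theorems

**Proof of Theorem 1.** Part (a) is contained in Lemma 5. Suppose that some $P\in\mathcal L$ of rank $q$ satisfies
$$\|(I-P)K_j\|\le\|K_j\|/2.\tag{16}$$
For $C_0$ large, Lemma 3 then gives $\|P\widehat K_j\|\ge c_*v_j$ for a constant $c_*$. By Lemma 5, $\tau_j$ is located to within $\eta_j$ whenever $\Delta v_j^2\ge C\sqrt{p(q+\ell)}$. Taking $P=I$ proves (d).

For (b) and (c), take $q=\dim\mathcal U\le R$. We may assume $1\le q<p$, since otherwise either $m=0$ or $P=I$ applies. The range of $W$ is $\mathcal U$, so Lemma 4 provides $P$ with $\|(I-P)W(I-P)\|\le C\psi$.

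In (b), $\lambda P_{\mathcal U}\preceq V\preceq W$. Hence $\|(I-P)P_{\mathcal U}\|^2\le C\psi/\lambda\le1/4$. The columns of $K_j$ lie in $\mathcal U$ by (11), so (16) holds for every $j$.

In (c), (11) gives
$$\sum_j\|(I-P)K_j\|^2\le C\sum_j\|(I-P)N_j\|_F^2\le\frac{CT}\Delta\operatorname{tr}\{(I-P)W(I-P)\}\le\frac{CR\psi T}\Delta.$$
Each $j$ with $v_j\ge v$ that violates (16) contributes at least $cv^2$ to the left side. ∎

**Proof of Theorem 2.** Let $\bar S=(\operatorname{avg}S(t)\Gamma(t))\bar\Gamma^{-1}$. Then $N(t)$ is the sum of $S(t)-\bar S$ and a matrix with columns in $\mathcal U_L$. Also $\|S(t)-\bar S\|_F^2\le Cd$. So $W$ is dominated by the sum of a positive semidefinite matrix of rank at most $R$ and one of trace at most $Cd$. Hence $\lambda_{R+k+1}(W)\le Cd/k$.

By Lemma 4 and $\psi\le c$, some $P\in\mathcal L$ of rank $q\le R+Cd$, possibly $P=I$, has $\|(I-P)W(I-P)\|\le1/(16\kappa)$. For a unit vector $u\in\mathcal U_L$, we have $\|S_j'u\|\le\kappa\sqrt{d\mu}$. Therefore
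$$\frac1{2\sqrt\kappa}\le\sqrt{u'V_Lu}-\kappa\sqrt{d\mu}\le\sqrt{u'Vu}\le\|W^{1/2}u\|\le C\|Pu\|+\frac1{4\sqrt\kappa}.$$
It follows that $\|Py\|\ge c_2\|y\|$ for all $y\in\mathcal U_L$, where $c_2\le1$ is a constant.

Fix $j$ with $v_j\ge1/\kappa$, and a small constant $\phi>0$. Let $\mathcal J$ consist of the nonzero rows of $S_j$ and $S_{j+1}$, together with the rows that are nonzero at more than a fraction $\phi$ of the retained times of fold 1. Then $|\mathcal J|\le2d+d/\phi$. Write $P_{\mathcal J}$ for the corresponding coordinate projector. For a unit vector $x$ supported outside $\mathcal J$,
$$\|\bar S'x\|^2\le C\operatorname{avg}\|S(t)'x\|^2\le C\phi.$$

Let $y=K_jz$ for a unit vector $z$ with $\|y\|=\|K_j\|\ge c$. By (11) and the last display,
$$y=y_1+y_2+y_3,\qquad y_1\in\mathcal U_L,\quad y_2=P_{\mathcal J}y_2,\quad \|y_3\|\le C\sqrt\phi.$$
Given $\phi$, choose $c_0$ in H3 so that $\sqrt{|\mathcal J|\mu}\le c_2/2$. Put $\zeta=\max(\|PK_j\|,\|P_{\mathcal J}K_j\|)+\|y_3\|$. Applying $P_{\mathcal J}$ and $P$ to $y$ gives
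$$\|y_2\|\le\zeta+\tfrac{c_2}2\|y_1\|,\qquad c_2\|y_1\|\le\zeta+\|y_2\|.$$
Thus $c\le\|y\|\le8\zeta/c_2$. For $\phi$ small, $\max(\|PK_j\|,\|P_{\mathcal J}K_j\|)$ is bounded below by a constant. By Lemma 3, the same holds with $\widehat K_j$ in place of $K_j$.

If $\|P\widehat K_j\|\ge c$, apply Lemma 5(ii) and then (i). Otherwise some row of $\widehat K_j$ has norm at least $c/\sqrt d$. The coordinate vectors belong to $\mathcal D_0$, so Lemma 5(i) applies with $\gamma=c/\sqrt d$. The assumed spacing suffices in both cases, and both give the stated error. ∎

**Proof of Theorem 3.** We may take $p=2k$, since an extra coordinate can be white noise. Write $X_t=(y_t',x_t')'$ with $y_t,x_t\in\mathbb R^k$. Let $X_0\sim N(0,I)$, $a=6v$, and
$$A(t)=\begin{bmatrix}0&\Phi(t)\\0&0\end{bmatrix}.$$
We take $\Sigma=I$ except in Case 1. In all cases the $x_t$ are i.i.d. $N(0,I)$, and $y_t$ equals $\Phi(t)x_{t-1}$ plus independent noise.

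For a partition $\pi$ of the time axis, let $G_\pi$ be the $T\times T$ matrix with entry $x_{s-1}'x_{t-1}/k$ if $s$ and $t$ lie in the same part, and zero otherwise. Its nonzero off-diagonal entries have second moment $1/k$. Its diagonal entries have mean $1$ and variance $2/k$.

The singular values of an $r\times k$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence, if all parts have length at most $6\Delta$, then $\|G_\pi\|\le C(1+\Delta/p)$ with probability $1-o(1)$. The same bound will show that each prior below lies in $\mathcal P(v)$ with probability $1-O(Te^{-cp})=1-o(1)$. It therefore suffices to bound the Bayes error below by $0.22$.

For part (a), the hypothesis implies that $v^2$ is at most a small constant $c'$ times one of
$$\psi,\qquad \sqrt{pR}/\Delta,\qquad \sqrt{p\log(T/\Delta)}/\Delta.$$
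To see this, note first that if $T<p$, then $\psi\ge1$. If $T/\Delta\ge p^{1/3}$, then $\ell\le3\kappa\log(T/\Delta)$. In the remaining case $\min(p,\Delta)\ge p^{2/3}\ge\ell T/\Delta$, which gives $\sqrt{p\ell}/\Delta\le\psi$.

*Case 1: $v^2\le c'\psi$.* The null model is standard white noise. For the alternative, let $\pi$ have $\lfloor T/\Delta\rfloor$ parts with lengths in $[\Delta,2\Delta]$. Draw $u$ uniformly from $\{\pm k^{-1/2}\}^k$, and draw independent $w_b\sim N(0,I/k)$. On part $b$, put $\Phi=auw_b'$. Give the noise in $y_t$ the constant covariance $I-suu'$, where $s=\min(\delta,a^2)$.

With probability $1-o(1)$, all $\|w_b\|\le2$ and all $\|w_{b+1}-w_b\|\ge1$. Then H1 holds because $A_j^2=0$ and $a$ is small, and (4) follows from (3).

Condition on the $x_t$ and integrate out the $w_b$. This is the setting of Lemma 6, with $N=k$ and $\Theta=a^2G_\pi-sI$. Since $a^2-s\le36c'\sqrt{p/T}$ and $a^2\le36c'p/\sqrt{T\Delta}$,
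$$\mathbb E\|\Theta\|_F^2\le T(a^2-s)^2+4T\Delta a^4/k\le Cc'^2k.$$
Also $\|\Theta\|\le Ca^2(1+\Delta/p)\le1/2$ with probability $1-o(1)$. So the two laws are within total variation distance $1/10$. Their change point sets are at Hausdorff distance at least $\Delta$, so the Bayes probability of $d_H\ge\Delta/2$ is at least $0.45$.

The remaining constructions share a background. Cut the time axis into $M=\lfloor T/(3\Delta)\rfloor\ge2$ stretches with lengths in $[3\Delta,6\Delta]$. Fix $1\le r\le k/16$. On each stretch, draw the first $r$ rows of $\Phi$ independently from $N(0,a^2I/k)$, and set the other rows to zero. With probability $1-o(1)$, all these matrices have norm at most $2a$, and every jump between stretches has $r$ singular values at least $a$. By (3),
$$\lambda\ge\frac{\Delta(M-1)a^2}{4T}\ge\frac{a^2}{36}=v^2.$$
Below we redraw $u'\Phi$ once within a stretch, for a unit vector $u\in\mathbb R^r$. This preserves the law of $\Phi$ and, with probability $1-e^{-cp}$, creates a jump of norm at least $a$. So the modified priors also lie in $\mathcal P(v)$ with probability $1-o(1)$.

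*Case 2: $v^2\le c'\sqrt{pR}/\Delta$.* Take $r=\min(R,\lfloor k/16\rfloor)\ge R/64$. The null is the background. In the alternative, redraw $u'\Phi$ after the first $\Delta$ steps of the first stretch, with $u$ uniform on $\{\pm r^{-1/2}\}^r$.

Given the $x_t$, the first $r$ coordinates of $y$ form independent series with covariance $\Omega_0=I+a^2G_{\pi_0}$ under the null. Under the alternative, the series in direction $u$ has covariance $\Omega_1=I+a^2G_{\pi_1}$ instead. Here $\pi_0$ and $\pi_1$ are the two partitions. After whitening by $\Omega_0$, Lemma 6 applies with $N=r$ and $\Theta=\Omega_0^{-1/2}(\Omega_1-\Omega_0)\Omega_0^{-1/2}$. Indeed,
$$\mathbb E\|\Theta\|_F^2\le10\Delta^2a^4/k\le Cc'^2r,$$
and $\|\Theta\|\le Ca^2(1+\Delta/p)\le1/2$ with probability $1-o(1)$. We conclude as in Case 1.

*Case 3: $v^2\le c'\sqrt{p\log(T/\Delta)}/\Delta$.* Take $r=1$, and attach an independent fair bit to each stretch. If the bit is one, redraw the row after $\Delta$ steps. An estimator with $d_H<\Delta/2$ recovers every bit.

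For $\Omega_0,\Omega_1\succeq I$, the Kullback–Leibler divergence between the corresponding centered Gaussian laws is at most its symmetrized version, which is
$$\tfrac12\operatorname{tr}\{\Omega_0^{-1}(\Omega_1-\Omega_0)\Omega_1^{-1}(\Omega_1-\Omega_0)\}\le\tfrac12\|\Omega_1-\Omega_0\|_F^2.\tag{17}$$
Conditioning on the $x_t$, we find that the two laws of a stretch have divergence $\mathrm{KL}\le5\Delta^2a^4/k\le\log M$.

By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), the Bayes error for one bit is at least $e^{-\mathrm{KL}}/4\ge1/(4M)$. The pairs $(x_{t-1},y_t)$ and the bits are independent across stretches. So all bits are recovered with probability at most $(1-1/(4M))^M\le e^{-1/4}<0.78$. This completes part (a).

*Part (b).* Modify Case 3 by redrawing the row after $\Delta$ or $\Delta+\eta$ steps according to the bit, where $1\le\eta\le\Delta$. An estimator with $d_H<\eta/2$ recovers every bit.

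The two conditional covariance matrices of a stretch differ in at most $12\eta\Delta$ off-diagonal entries, so (17) gives $\mathrm{KL}\le6\eta\Delta a^4/k$. Conditioning instead on the two rows, and using convexity, gives $\mathrm{KL}\le\eta a^2$. Thus $\mathrm{KL}\le\log M$ for
$$\eta=\min\Big\{\Delta,\ \Big\lfloor\log M\cdot\max\Big(\frac1{a^2},\frac k{6\Delta a^4}\Big)\Big\rfloor\Big\}.$$
This is at least one because $a$ is small. Since $\log M\ge c\log(T/\Delta)$, the argument of Case 3 proves (b). ∎

**Proof of Proposition 1.** Use the partition of Case 1, with $\Sigma=I$ and $\Phi=aw_bu'$ on part $b$. Now $u$ and the $w_b$ are independent and uniform on $\{\pm k^{-1/2}\}^k$. Define a second prior in the same way, with the first two parts merged. By Hoeffding's inequality and (3), both priors lie in $\mathcal P^\top(v)$ with probability $1-o(1)$. Their change point sets are at distance at least $\Delta$.

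It suffices to show that each mixture has small $\chi^2$ divergence from one reference law. Under that law, all $x_{t-1}\sim N(0,I)$ and $y_t\sim N(0,(1+e)I)$, $1\le t\le T$, are independent, where $e=a^2/k$.

Take two independent draws from a prior. Put $\alpha=u'\tilde u$ and, on a given part, $\beta=w_b'\tilde w_b$. Let
$$s=\frac{a^2e}{1+2e},\qquad \theta=\frac{(1+e)a^2\beta}{1+2e},\qquad \xi=u'x_{t-1},\qquad \tilde\xi=\tilde u'x_{t-1}.$$
Integrating first over $y_t$ and then over $x_{t-1}$, one time point contributes to the inner product of the likelihood ratios the factor
$$\begin{aligned}f&=\Big(\frac{(1+e)^2}{1+2e}\Big)^{k/2}\,\mathbb E\,\exp\Big\{\theta\xi\tilde\xi-\frac s2(\xi^2+\tilde\xi^2)\Big\}\\&=\Big(\frac{(1+e)^2}{1+2e}\Big)^{k/2}\big\{1+2s-2\theta\alpha+(s^2-\theta^2)(1-\alpha^2)\big\}^{-1/2}.\end{aligned}$$
The prefactor is at most $\exp\{a^4/(2k)\}$. Also $s\ge a^4/k-2a^6/k^2$ and $|\theta|\le a^2|\beta|$. Using $-\frac12\log(1+x)\le-x/2+x^2$ for $|x|\le1/2$, we get
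$$\log f\le\theta\alpha+\frac{a^4}2\Big(\beta^2-\frac1k\Big)+Ca^4\big(\alpha^2\beta^2+\beta^4+k^{-2}\big).$$

The variable $\beta$ is an average of $k$ independent signs. Hence, for $0\le x\le ck$,
$$\mathbb E\exp(\pm x\beta)\le\exp\Big(\frac{x^2}{2k}\Big),\qquad \mathbb E\exp\Big\{x\Big(\beta^2-\frac1k\Big)\Big\}\le\exp\Big(\frac{Cx^2}{k^2}\Big),$$
$$\mathbb E\exp(x\beta^2)\le\exp\Big(\frac{Cx}k\Big),\qquad \mathbb E\exp(x\beta^4)\le1+x\,\mathbb E\{\beta^4\exp(x\beta^2)\}\le\exp\Big(\frac{Cx}{k^2}\Big).$$
A part has length $n\le4\Delta$, and $\Delta a^2/k$ is small by hypothesis. Hölder's inequality therefore gives
$$\mathbb E_\beta f^n\le\exp\{C\Delta^2a^4(\alpha^2/k+k^{-2})\}.$$
There are at most $T/\Delta$ parts, and their values of $\beta$ are independent. Thus
$$1+\chi^2\le\mathbb E\exp\Big\{\frac{CT\Delta a^4}{k^2}(k\alpha^2+1)\Big\}.$$
The right side is at most $1.01$ when $v^2\le cp/\sqrt{T\Delta}$ with $c$ small. The two mixtures are then within total variation distance $1/10$ of each other, which proves the claim. ∎
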